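# One estimator within a factor of four of minimax for all monotone parametric functions in monotone likelihood ratio families

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a family with monotone likelihood ratio which depends continuously on a parameter $\theta\in[a,b]$, and let $T$ be the mid-P median estimator of $\theta$. We show that, for every monotone function $\gamma$, the maximum mean squared error of $\gamma(T)$ is at most four times the minimax risk for estimating $\gamma(\theta)$. No condition is placed on the sample size, the length of the interval or the smoothness of $\gamma$. For $p$th power loss with $p\ge2$, the factor is $2^p$. When the distribution is degenerate at an endpoint, as in Binomial, Poisson and Negative Binomial models on $[0,m]$, no nonrandomized estimator of $\theta$ achieves a smaller factor for all monotone $\gamma$, so that $T$ solves this simultaneous problem exactly. Under squared error loss, we also obtain a factor of $6$ for arbitrary Borel $\gamma$, and a factor of $17/4$ for the restricted maximum likelihood estimator of any monotone function of a Binomial or Poisson parameter.

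*Keywords:* Minimax estimation, restricted parameter space, monotone likelihood ratio, median unbiased estimator, mid-P value, maximum likelihood, discrete distributions.

*MSC:* primary 62C20; 62F10; 62F30

## 1 Introduction

Minimax estimators in restricted parameter spaces are seldom available in closed form, and they change with the loss function (see the accounts of Marchand and Strawderman, 2004, and van Eeden, 2006). Both difficulties arise in the two equivalent problems studied by Jafari Jozani and Marchand (2007), where $\theta\in[a,b]$ and $\gamma$ is monotone:

**(A)** estimating $\gamma(\theta)$ under the loss $(\delta-\gamma(\theta))^2$;

**(B)** estimating $\theta$ under the $\gamma$-loss $(\gamma(\delta)-\gamma(\theta))^2$.

Following Casella and Strawderman (1981), Marchand and MacGibbon (2000) and Marchand and Parsian (2006), they found the minimax estimator for discrete models which are degenerate at $\theta=a$, provided that the interval is short and that $\gamma$ satisfies certain derivative conditions. The solution depends on $\gamma$. A mean, a zero count probability, an odds ratio and a variance thus lead to four different estimates of the same $\theta$.

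In practice, one reports a single estimate $T$ and uses $\gamma(T)$ for whichever $\gamma$ is of interest. We ask how much must be lost by doing so, on an interval of any length. Writing $V_2(\gamma)$ for the minimax risk in (A), this is the problem of

**(C)** finding an estimator $T$ of $\theta$ which minimizes
$$C_2(T)=\sup_{\gamma\ \text{monotone}}\ \frac{\sup_\theta E_\theta(\gamma(T)-\gamma(\theta))^2}{V_2(\gamma)}.$$

Earlier work bearing on (C) is of two kinds.

**(i)** In monotone likelihood ratio families, the median unbiased estimator is optimal for all monotone losses at once, but only *among median unbiased estimators* (Lehmann, 1959, Chapter 3; Birnbaum, 1961; Pfanzagl, 1970). For discrete data it requires randomization. Nonrandomized versions are in common use (e.g., Hirji, Tsiatis and Mehta, 1989), and ours is the one based on Lancaster's (1961) mid-P value.

**(ii)** Comparisons with the minimax risk over *all* estimators are known for procedures tuned to a given target. Examples are the best linear estimators of a bounded normal or Poisson mean (Donoho, Liu and MacGibbon, 1990; Johnstone and MacGibbon, 1992), and estimators of linear functionals on convex models (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Estimators built from tests (Le Cam, 1973; Birgé, 1983) apply more widely and give bounds up to constant or logarithmic factors; see Compton and Valiant (2025) for location families.

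We are not aware of an earlier sharp bound for (C). Theorem 1 shows that the mid-P median estimator has $C_2(T)\le4$ in every monotone likelihood ratio family where it is defined. It is defined, in particular, when the family depends continuously on $\theta\in[a,b]$. Theorem 2 shows that, if such a family is degenerate at an endpoint, then $4$ is the exact value of (C) over nonrandomized estimators, for every sample size and every length of the interval. Both results extend to $p$th power loss, $p\geq2$, with $4$ replaced by $2^p$.

The proof turns an arbitrary competing estimator into a family of tests, to which the Neyman–Pearson lemma applies. Integrating such comparisons is an old idea (e.g., Pratt, 1961). The new element is the choice of the tests, together with an inequality (Lemma 3) which gives the exact constant in the presence of atoms. Section 3 treats the usual discrete models, maximum likelihood, the odds ratio of a $2\times2$ table, and continuous models.

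## 2 Definitions, preliminary results and main theorems

Let $X$ be a real valued statistic with densities $p_\theta$, $\theta\in\Theta\subseteq\mathbb R$, with respect to a $\sigma$-finite measure. The set $\Theta$ incorporates any constraint. We assume throughout a monotone likelihood ratio:
$$p_s(x)\,p_t(y)\ \ge\ p_s(y)\,p_t(x)\qquad\text{whenever } s<t,\ x<y. \tag{1}$$

Competing estimators $\delta$, as well as tests, may be randomized. When $X$ is sufficient for a sample $(X_1,\dots,X_n)$, our comparisons therefore cover all estimators based on that sample. For $p>0$, set
$$V_p(\gamma)=\inf_\delta\ \sup_{\theta\in\Theta}E_\theta|\delta-\gamma(\theta)|^p .$$
We write $u_+=\max(u,0)$, and denote the mid-P value by
$$H_\theta(x)=P_\theta(X>x)+\tfrac12P_\theta(X=x).$$
It is nonincreasing in $x$ and, by (1), nondecreasing in $\theta$.

**Definition 1** *Let $0<\alpha\le\frac12$. An estimator $T=T(X)$ with values in $\Theta$ is **$\alpha$-central** if, for every $x$ in the sample space and with $t=T(x)$,*

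- *$H_t(x)\le1-\alpha$, unless $t$ is the smallest point of $\Theta$; and*
- *$H_t(x)\ge\alpha$, unless $t$ is the largest point of $\Theta$.*

*A $\frac12$-central estimator is called a **mid-P median estimator**.*

If $\Theta=[a,b]$ and $H_\theta(x)$ is continuous in $\theta$ for each $x$, a mid-P median estimator is given by
$$T(x)=\inf\{\theta\in[a,b]:H_\theta(x)\ge\tfrac12\}, \tag{2}$$
with $T(x)=b$ if the set is empty. In other words, one solves $H_\theta(x)=\frac12$ and truncates the solution to $[a,b]$.

We need three lemmas. The first is a form of the Neyman–Pearson lemma, and it is the only place where the proof of Theorem 1 uses (1).

**Lemma 1** *Let $\theta<t$ and $H_t(x)<1$. If a test $0\le\varphi\le1$ satisfies $E_t\varphi\ge H_t(x)$, then $E_\theta\varphi\ge H_\theta(x)$.*

**Proof.** Averaging over the randomization, we may take $\varphi$ to be a function of $X$. Since $P_t(X\le x)>0$, the number
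$$k=\inf\{p_\theta(y)/p_t(y):\ y\le x,\ p_t(y)>0\}$$
is finite. We have $p_\theta\ge kp_t$ on $(-\infty,x]$ and, by (1), $p_\theta\le kp_t$ on $[x,\infty)$. With $\psi=1_{(x,\infty)}+\frac12 1_{\{x\}}$, it follows that $(\varphi-\psi)(p_\theta-kp_t)\ge0$ everywhere. Integration gives
$$E_\theta\varphi-H_\theta(x)\ge k\,\{E_t\varphi-H_t(x)\}\ge0. \qquad\square$$

Our tests are built from the functions
$$\kappa_d(c)=1-\tfrac12\big(\sqrt{2+c}-d\big)_+^2,\qquad c\ge0,\ d\ge0 .$$

**Lemma 2** *For each $d\geq 0$, the function $\kappa_d$ is nonincreasing and concave, and $c\,\kappa_d(c)\le d^2$ for all $c\ge0$.*

**Proof.** The derivative $\kappa_d'(c)=-\frac12(1-d/\sqrt{2+c})_+$ is nonpositive and nonincreasing. Put $g=\sqrt{2+c}$. If $g\le d$, then $c\,\kappa_d(c)=g^2-2\le d^2$. Otherwise, with $u=g-d$,
$$2d^2-2c\,\kappa_d(c)=2(g-u)^2-(g^2-2)(2-u^2)=(gu-2)^2\ge0. \qquad\square$$

**Lemma 3** *Let $X$ be any real random variable, and let $H(x)=P(X>x)+\frac12P(X=x)$. Let $D\ge0$ be a random variable, and let $f:\mathbb R\to[0,\infty)$ be a measurable function such that*
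$$H(x)\le E\big[\kappa_D(f(x))_+\big]\qquad\text{whenever } f(x)>0. \tag{3}$$
*Then $Ef(X)\le2ED^2$.*

**Proof.** Since $\kappa_d$ is nonincreasing, (3) is preserved when $f$ is decreased. By monotone convergence, we may thus suppose that $f$ takes finitely many values. Since $H$ is nonincreasing, (3) is also preserved when $f(x)$ is replaced by $\max_{y\le x}f(y)$. So we may further suppose that $f$ is nondecreasing.

Let $c_1<\dots<c_r$ be the positive values which $f(X)$ takes with positive probability; if there are none, there is nothing to prove. Put $m_i=P(f(X)=c_i)$. The sets $\{f=c_i\}$ are intervals, in increasing order. Comparing two independent copies of $X$, we find
$$w_i:=E[H(X)\mid f(X)=c_i]=\frac{m_i}2+\sum_{j>i}m_j ,$$
and (3) gives $w_i\le E[\kappa_D(c_i)_+]$.

Define $\Lambda_0=0$ and
$$\Lambda_i=\max\{\Lambda_{i-1},\,2c_i-\Lambda_{i-1}\},\qquad \lambda_i=\Lambda_i-\Lambda_{i-1}\ge0 .$$
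Then $c_i\le(\Lambda_{i-1}+\Lambda_i)/2$, with equality whenever $\lambda_i>0$. Consequently,
$$Ef(X)=\sum_j m_jc_j\ \le\ \sum_jm_j\Big(\Lambda_{j-1}+\frac{\lambda_j}2\Big)=\sum_i\lambda_iw_i\ \le\ E\sum_i\lambda_i\,\kappa_D(c_i)_+ . \tag{4}$$

It remains to show that $\sum_i\lambda_i\kappa_d(c_i)_+\le2d^2$ for each $d\ge0$. The indices with $\kappa_d(c_i)>0$ form an initial segment $\{1,\dots,j\}$, which we may assume to be nonempty. Then $\Lambda_j\ge 2c_1>0$, and
$$\sum_{i\le j}\lambda_i=\Lambda_j,\qquad \sum_{i\le j}\lambda_ic_i=\sum_{i\le j}\frac{\Lambda_i^2-\Lambda_{i-1}^2}2=\frac{\Lambda_j^2}2 .$$
Jensen's inequality and Lemma 2 now yield
$$\sum_{i\le j}\lambda_i\,\kappa_d(c_i)\ \le\ \Lambda_j\,\kappa_d(\Lambda_j/2)\ \le\ 2d^2 .$$
Together with (4), this proves the lemma. $\square$

We can now state the main inequality. Let $\rho:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\rho(0)=0$, and set
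$$\rho_*(u)=\min_{0\le v\le u}\{\rho(v)+\rho(u-v)\}.$$
Squared error corresponds to $\rho(u)=\rho_*(u)=u$. More generally, $\rho_*(u)=2\rho(u/2)$ when $\rho$ is convex, and $\rho_*=\rho$ when $\rho$ is concave. For $g\ge0$ and real $z$,
$$\rho_*(g)\le\rho(z_+)+\rho(|g-z|). \tag{5}$$
This follows from the definition when $0\le z\le g$, and from $\rho_*(g)\le\rho(g)$ otherwise.

**Theorem 1** *Assume (1), and let $T$ be $\alpha$-central. Let $\delta$ be any estimator of $\gamma(\theta)$, with risk $r(t)=E_t\,\rho^2(|\delta-\gamma(t)|)$.*

*(a) If $\gamma$ is monotone, then for every $\theta\in\Theta$,*
$$E_\theta\,\rho_*^2\big(|\gamma(T)-\gamma(\theta)|\big)\ \le\ \frac1\alpha\,\sup_{t\in\Theta}r(t)+2\,r(\theta). \tag{6}$$

*(b) If $\gamma$ is any Borel function, (6) holds with $4r(\theta)$ in place of $2r(\theta)$.*

**Proof.** Fix $\theta$. We may assume that $\gamma(\theta)=0$ and $\sup r<\infty$. It suffices to prove the bounds with $\alpha^{-1}\sup r$ replaced by an arbitrary larger number $v$. Multiplying $\rho$ by a constant, we arrange that $v=2$, so that $r(t)<2\alpha$ for all $t$. Put $e(x)=\rho_*(|\gamma(T(x))|)$ and
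$$f_1(x)=(e(x)^2-2)_+\,1\{T(x)>\theta\},\qquad f_2(x)=(e(x)^2-2)_+\,1\{T(x)<\theta\},$$
with $f_1=f_2=0$ outside the sample space. As $e(x)=0$ when $T(x)=\theta$,
$$E_\theta\,e(X)^2\le2+E_\theta f_1(X)+E_\theta f_2(X). \tag{7}$$

*(a)* We may take $\gamma$ to be nondecreasing. Let $D_1=\rho(\delta_+)$ and $D_2=\rho((-\delta)_+)$.

Fix $x$ with $f_1(x)>0$, and let $t=T(x)$. Since $t>\theta$, we have $\gamma(t)\ge0$ and, by Definition 1, $H_t(x)\le1-\alpha$. Consider the test
$$\varphi=\kappa_{D_1}(f_1(x))_+=\Big(1-\tfrac12\big(e(x)-D_1\big)_+^2\Big)_+ ,$$
in which $x$ is fixed and only $D_1$ is random. By (5), $(e(x)-D_1)_+\le\rho(|\delta-\gamma(t)|)$. Hence
$$E_t\varphi\ \ge\ 1-\tfrac12r(t)\ \ge\ 1-\alpha\ \ge\ H_t(x).$$
Lemma 1 now gives
$$H_\theta(x)\le E_\theta\big[\kappa_{D_1}(f_1(x))_+\big]\qquad\text{whenever } f_1(x)>0, \tag{8}$$
and Lemma 3, applied under $P_\theta$, gives $E_\theta f_1(X)\le2E_\theta D_1^2$.

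Reversing the signs of $X$, of the parameter, of $\gamma$ and of $\delta$ preserves all the assumptions. It yields $E_\theta f_2(X)\le2E_\theta D_2^2$. Since $D_1^2+D_2^2=\rho^2(|\delta|)$, the right side of (7) is at most $v+2r(\theta)$.

*(b)* Take instead $D_1=D_2=\rho(|\delta|)$. Applying (5) with $g=|\gamma(t)|$ and $z=|\delta|$, we again have $(e(x)-D_1)_+\le\rho(|\delta-\gamma(t)|)$. The same argument bounds each of $E_\theta f_1(X)$ and $E_\theta f_2(X)$ by $2r(\theta)$. $\square$

**Corollary 1** *Assume (1), and let $T$ be a mid-P median estimator. For every monotone $\gamma$ and every $p\ge2$,*
$$V_p(\gamma)\ \le\ \sup_{\theta\in\Theta}E_\theta|\gamma(T)-\gamma(\theta)|^p\ \le\ 2^p\,V_p(\gamma). \tag{9}$$
*For $0<p<2$, this holds with $4$ in place of $2^p$. For any Borel $\gamma$, the maximum mean squared error of $\gamma(T)$ is at most $6V_2(\gamma)$.*

**Proof.** Take $\alpha=\frac12$ and $\rho(u)=u^{p/2}$ in Theorem 1, and take the infimum over $\delta$. Here $\rho_*^2(u)=4(u/2)^p$ for $p\ge2$, and $\rho_*^2(u)=u^p$ for $p<2$. $\square$

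Read from right to left, (9) also determines the minimax risk within a factor of $2^p$, with no need to find a least favourable prior.

We turn to the optimality of the constant. For an estimator $S$ with values in $\Theta$, let
$$C_p(S)=\sup_\gamma\ \frac{\sup_\theta E_\theta|\gamma(S)-\gamma(\theta)|^p}{V_p(\gamma)},$$
where $\gamma$ ranges over the monotone functions with $0<V_p(\gamma)<\infty$.

**Theorem 2** *Assume (1) with $\Theta=[a,b]$, $a<b$. Suppose that $H_\theta(x)$ is continuous in $\theta$ for each $x$, and that $P_a(X=x_0)=1$. Write $G(\theta)=P_\theta(X=x_0)$.*

*(a) For every $p\ge2$, the minimum of $C_p(S)$ over all nonrandomized estimators $S(X)$ equals $2^p$. It is attained, for all these $p$ at once, by the estimator (2). The same is true if $\gamma$ is restricted to smooth, strictly increasing functions.*

*(b) Every nonrandomized estimator $S(X)$ satisfies*
$$C_2(S)\ge\big(1+q^{-1/2}\big)^2,\qquad\text{where } q=\max\{G(S(x_0)),\tfrac14\}.$$

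**Proof.** By (1), $P_\theta(X<x_0)=0$ for all $\theta$. Thus $H_\theta(x_0)=1-G(\theta)/2$, and $G$ is continuous and nonincreasing with $G(a)=1$. Put $s=S(x_0)$.

*(a)* The upper bound is (9). For the lower bound, let $0<\epsilon<1$ and choose $\theta\ne s$ with $G(\theta)\ge1-\epsilon$. Choose a smooth, strictly increasing $\gamma:[a,b]\to[0,1]$ with $|\gamma(s)-\gamma(\theta)|\ge1-\epsilon$. The risk of $\gamma(S)$ at $\theta$ is at least $(1-\epsilon)^{p+1}$, while the constant estimator $\frac12$ shows that $V_p(\gamma)\le2^{-p}$. Also $V_p(\gamma)>0$, since $P_a$ and $P_t$ are not mutually singular for $t$ near $a$. Let $\epsilon\to0$.

*(b)* The case $q=1$ is covered by (a). Otherwise, choose $t\in(a,s]$ with $G(t)=q$, and put $c=1+q^{-1/2}$. Let $\delta=1$ if $X=x_0$, and $\delta=c$ otherwise. Define the nondecreasing function
$$\gamma(a)=0,\qquad \gamma(\theta)=E_\theta\delta\ \ (a<\theta<t),\qquad \gamma(\theta)=c\ \ (\theta\ge t).$$
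In these three ranges, the mean squared error of $\delta$ equals $1$, $G(\theta)(1-G(\theta))/q$ and $G(\theta)/q$ respectively. Each is at most $1$, so that $0<V_2(\gamma)\le1$. The mean squared error of $\gamma(S)$ at $\theta=a$ is $c^2$. $\square$

When $G(\theta)<1$ for $\theta>a$, part (b) shows that every nonrandomized solution of (C) estimates $\theta$ by the endpoint $a$ upon observing $x_0$. Shrinking that estimate into the interval, as the minimax estimator for a single $\gamma$ typically does, always gives a factor larger than $4$ for some other $\gamma$.

## 3 Applications

**Example 1** *(Binomial, Poisson and Negative Binomial models)*

Let $X_1,\dots,X_n$ be independent Bernoulli, Poisson, or Negative Binomial variables (with known shape), with common mean $\theta\in[0,m]$. The sum $X$ is sufficient and satisfies the assumptions of Theorem 2. For all $n$ and $m$, the estimator (2) therefore solves (C) among nonrandomized estimators based on $X$.

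In particular, it is within a factor of $4$ of minimax simultaneously for the mean, the zero count probability $P_\theta(X_1=0)$, the odds $P_\theta(X_1>0)/P_\theta(X_1=0)$ when these are finite, the Negative Binomial variance, and the Binomial variance when $m\le\frac12$. For $m>\frac12$, the Binomial variance is not monotone, and Corollary 1 gives the factor $6$.

The constant $4$ cannot be improved for this estimator even when $\gamma$ is fixed. Under the conditions of Theorem 1 of Jafari Jozani and Marchand (2007), with $\gamma(0)=0$ and $m$ small,
$$V_2(\gamma)=\frac{\gamma(m)^2\,G(m)}{(1+\sqrt{G(m)})^2},\qquad G(m)=P_m(X=0).$$
Since $T(0)=0$, the risk of $\gamma(T)$ at $m$ is at least $\gamma(m)^2G(m)$. The ratio is thus at least $(1+\sqrt{G(m)})^2$, which tends to $4$ as $m\to0$. The value $4$ is attained for one Bernoulli observation with $m=1$ and $\gamma(\theta)=\theta$. There, $T=X$ has maximum risk $\frac14$, and the minimax risk is $\frac1{16}$ (Hodges and Lehmann, 1950).

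**Example 2** *(restricted maximum likelihood)*

Let $X$ be Binomial$(n,\theta)$ or Poisson$(n\theta)$, with $\theta\in[a,b]$. The maximum likelihood estimator $\hat\theta$ is $X/n$ truncated to $[a,b]$. We show in the Appendix that
$$\tfrac49\le H_{x/n}(x)\le\tfrac59\qquad\text{for every possible value } x. \tag{10}$$
As $H_\theta(x)$ is nondecreasing in $\theta$, it follows that $\hat\theta$ is $\frac49$-central. Theorem 1 gives
$$\sup_{\theta\in[a,b]}E_\theta\big(\gamma(\hat\theta)-\gamma(\theta)\big)^2\ \le\ \frac{17}4\,V_2(\gamma)$$
for every $n$, every interval and every monotone $\gamma$. For arbitrary Borel $\gamma$, the factor is at most $25/4$.

When $a=0$, Theorem 2 then gives $4\le C_2(\hat\theta)\le4.25$, so that maximum likelihood nearly solves (C). We do not know whether $C_2(\hat\theta)=4$ in general. By contrast, on $[0,1]$ the Hodges–Lehmann estimator $S=(X+\sqrt n/2)/(n+\sqrt n)$ has $G(S(0))\to0$. By Theorem 2(b), $C_2(S)\ge9$ for large $n$.

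**Example 3** *(odds ratio of a $2\times2$ table)*

Given the margins of a $2\times2$ table, the first cell $X$ has a noncentral hypergeometric distribution indexed by the odds ratio $\psi\in[0,\infty]$. Suppose that the margins allow at least two values of $X$. With $\theta=\psi/(1+\psi)\in[0,1]$, the assumptions of Theorem 2 hold. Hence, for risks computed conditionally on the margins, the conditional mid-P estimate of $\psi$ is within a factor of $4$ of minimax for every real valued monotone function on $[0,\infty]$. No nonrandomized estimate of $\psi$ has a smaller factor.

**Example 4** *(continuous models and randomization)*

Assume (1), suppose that no $P_\theta$ has atoms, and let $T$ be $\frac12$-central. We show in the Appendix that, for every monotone $\gamma$,
$$\sup_\theta E_\theta\big(\gamma(T)-\gamma(\theta)\big)^2\le\frac{47}{12}\,V_2(\gamma). \tag{11}$$
This applies to the maximum likelihood estimator of a normal mean with known variance, restricted to any closed interval.

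It also applies to $X+U$, where $X$ is integer valued and $U$ is an independent uniform variable on $(0,1)$. This gives the classical randomized median unbiased estimator, truncated to $\Theta$. The restriction to nonrandomized estimators in Theorem 2 is therefore needed. We do not claim that $47/12$, the factor $6$ for general $\gamma$, or the factor $4$ for $p<2$ is best possible.

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 181-237.

Birnbaum, A. (1961). A unified theory of estimation, I, *Annals of Mathematical Statistics*, **32**, 112-135.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean, *Annals of Statistics*, **9**, 870-878.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

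Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II, *Annals of Statistics*, **19**, 633-667.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications, *Annals of Statistics*, **18**, 1416-1437.

Hirji, K. F., Tsiatis, A. A. and Mehta, C. R. (1989). Median unbiased estimation for binary data, *The American Statistician*, **43**, 7-11.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation, *Annals of Mathematical Statistics*, **21**, 182-197.

Jafari Jozani, M. and Marchand, É. (2007). Minimax estimation of constrained parametric functions for discrete families of distributions, *Metrika*, **66**, 151-160.

Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, *Annals of Mathematical Statistics*, **39**, 1191-1195.

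Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector, *Annals of Statistics*, **20**, 807-831.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming, *Annals of Statistics*, **37**, 2278-2300.

Lancaster, H. O. (1961). Significance tests in discrete distributions, *Journal of the American Statistical Association*, **56**, 223-234.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Annals of Statistics*, **1**, 38-53.

Lehmann, E. L. (1959). *Testing Statistical Hypotheses*, John Wiley & Sons.

Marchand, É. and MacGibbon, B. (2000). Minimax estimation of a constrained binomial proportion, *Statistics and Decisions*, **18**, 129-167.

Marchand, É. and Parsian, A. (2006). Minimax estimation of a bounded parameter of a discrete distribution, *Statistics & Probability Letters*, **76**, 547-554.

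Marchand, É. and Strawderman, W. E. (2004). Estimation in restricted parameter spaces: A review, *A Festschrift for Herman Rubin*, IMS Lecture Notes-Monograph Series, **45**.

Pfanzagl, J. (1970). Median unbiased estimates for M.L.R.-families, *Metrika*, **15**, 30-39.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

Pratt, J. W. (1961). Length of confidence intervals, *Journal of the American Statistical Association*, **56**, 549-567.

van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems*, Lecture Notes in Statistics, **188**, Springer.

## 4 Appendix

### 4.1 Proof of (10)

The Poisson case follows from the Binomial case by letting $n\to\infty$ with $x$ fixed. So let $Y$ be Binomial$(n,x/n)$, and put
$$M=1-H_{x/n}(x)=P(Y<x)+\tfrac12P(Y=x).$$
For $x=0$ and $x=n$, we have $M=\frac12$. By the symmetry $x\mapsto n-x$, it suffices to show that $\frac12\le M\le\frac59$ for $1\le x\le n/2$.

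In this range, Jogdeo and Samuels (1968) proved that $P(Y<x)+zP(Y=x)=\frac12$ for some $z\in[\frac13,\frac12]$. Therefore
$$\tfrac12\le M\le\tfrac12+\tfrac16P(Y=x).$$
By Stirling's bounds, $P(Y=x)\le\{2\pi x(n-x)/n\}^{-1/2}$. This is less than $\frac13$ when $x(n-x)/n\ge\frac32$, which settles the case $x\ge3$, and the case $x=2$ with $n\ge8$.

For $n=2x$, symmetry gives $M=\frac12$. For $x=2$ and $n=5,6,7$, direct calculation gives $M=0.510$, $0.516$ and $0.520$, to three decimals.

Finally, let $x=1$ and $u=1/n\le\frac13$. Then $M=\frac32(1-u)^{1/u-1}(1-\frac23u)$, and
$$\Big(\frac1u-1\Big)\log(1-u)=-1+\sum_{j\ge1}\frac{u^j}{j(j+1)}\ \le\ -1+\frac u2+\frac{u^2}2\ \le\ -1+\frac{2u}3 .$$
Hence $M\le\frac3{2e}<\frac59$. $\square$

### 4.2 Proof of (11)

We use the notation of the proof of Theorem 1(a), with $\alpha=\frac12$ and $\rho(u)=u$. By scaling, it suffices to show that $E_\theta\,e(X)^2\le\frac{47}{12}$ when $\sup r<1$.

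Since $P_\theta$ has no atoms, the probability of any nonempty Borel set is at most the supremum of $H_\theta$ over that set. For $c>0$, (8) and the monotonicity of $\kappa_d$ thus give
$$P_\theta(f_1(X)>c)\le E_\theta[\kappa_{D_1}(c)_+].$$
Integrating over $c$, we obtain $E_\theta f_1(X)\le E_\theta h(D_1^2)$, where
$$h(s)=\int_0^\infty\kappa_{\sqrt s}(c)_+\,dc=\begin{cases}2s-s^2/12,&0\le s\le2,\\[2pt] s+\frac43\sqrt{2s}-1,&s\ge2.\end{cases}$$
Similarly, $E_\theta f_2(X)\le E_\theta h(D_2^2)$.

The function $h$ is increasing and concave, and $h(D_1^2)+h(D_2^2)=h(\delta^2)$. By (7) and Jensen's inequality,
$$E_\theta\,e(X)^2\le2+h(E_\theta\delta^2)\le2+h(1)=\frac{47}{12}. \qquad\square$$
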